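# Interleaved Regulation in Virtual Time: Paying Each Leaky-Bucket Burst Once per Encounter in Equal-Rate Networks of Any Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a way to operate interleaved regulators such that a packet does not pay for the same bursts again at every hop. The setting is a lossless network of arbitrary topology, with leaky-bucket flows on fixed routes and drift-free clocks with arbitrary offsets. For links of equal rate and constant latency, at every load up to and including 100%, we bound the end-to-end delay by the latencies, one packet time per hop, and the transmission time of *one* burst for each encounter with a flow, however many links the encounter lasts. This is the route interference bound of Chlamtac et al., without their condition on source rates. The mechanism uses one FIFO queue per input port at each output, three state variables per flow, and no time stamp in packets. We extend the bound to unequal rates. We show that a jitter $J$ on a link of load $u<1$ adds at most $2uJ/(1-u)^2$ to its maximum latency, whatever the number of flows. For constant latencies we also give a work-conserving variant, which carries a time stamp and keeps no per-flow state. Last, we exhibit networks on which no deterministic scheduler without synchronization or feedback can improve the queuing term for all flows by more than a factor of two.

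## I. Introduction

We study worst-case delay in networks that queue packets per class rather than per flow, as in IEEE Time-Sensitive Networking. With plain First-In-First-Out (FIFO) queues, delay can be unbounded at arbitrarily low load [3]. The interleaved regulator of Specht and Samii [2] prevents this by reshaping all flows at every hop, with only one queue per input port. Le Boudec [1] proved that this reshaping does not increase the worst-case delay of the preceding FIFO system. In any topology, the delay along a path $e_1,\dots,e_h$ is then at most

$$\sum_{i=1}^h\left(\frac{B_{e_i}}{C_{e_i}}+d_{e_i}\right),\tag{1}$$

where $B_e$ is the sum of the bursts of the flows on link $e$, $C_e$ is its rate and $d_e$ its maximum latency. Such sums remain the basis for the analysis of these networks [4], [5].

The weakness of (1) is that every burst is paid at every hop. If $N$ flows with one-packet bursts travel together over $h$ equal links, (1) gives $Nh$ packet times, whereas $N+h-1$ suffice. Packet-by-packet fair queuing with equal shares also has a bound of order $Nh$ [7]. The usual remedy, concatenation of service curves, is not available for interleaved regulators, since Thomas and Le Boudec proved that no service curve explains their shaping-for-free property [6].

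A much better bound is known for sparse traffic. Call *encounter* a maximal stretch of the path that is shared with a given flow. Chlamtac, Faragó, Zhang and Fumagalli [8] showed that, in a FIFO network with unit packets and unit-rate links, a packet waits at most one slot per encounter with another flow. They require, however, that the packets of every flow be spaced by more than its number of encounters. This can force the load to be arbitrarily small, and the generalization in [9] also restricts the source rates.

The goal of this paper is to obtain the bound of [8] at full load, in any topology, with the queues of [1], [2]. Assume that every flow $g$ is leaky-bucket constrained with burst $b_g$, that packets have length at most $\Lambda$, and that all links have rate $C$, constant latency and load at most 1. Assume also fixed routes, no loss and no clock drift. We construct a mechanism under which the delay of a flow with $h$ hops is at most

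$$\frac1C\sum_{\text{encounters with flows }g}b_g\;+\;(h-1)\frac{\Lambda}{C}\;+\;\sum_{i=1}^h d_{e_i},\tag{2}$$

where the flow itself counts as one encounter. The bursts are those declared at the sources, and they are divided by the full link rate. On a ring of 32 nodes, this replaces a bound of 961 packet times by 91 (Section V-B). Theorem 4 gives the general formula, with unequal rates and jitter.

The idea is as follows. Inside a node, every packet has a *stamp*, a date in a virtual time in which all flows conform to their contracts. A packet is sent at its stamp plus the time needed to transmit the current content of all leaky buckets of the link. It is thus late exactly to the extent that bursts have been used. The flows that continue together have the same bucket contents at the next link, where this part of the lateness is already allowed for. Only the bursts of the flows that leave have to be charged. The stamps need not be transmitted, because the receiver can recover them from the timing of packets. The main technical difficulty is to prove that this recovery is stable under jitter, uniformly in the number of flows (Theorem 2). A minimal interleaved regulator, applied to the recovered stamps, then restores exact conformance.

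Other results count a burst once under different conditions. The Pay Multiplexing Only Once analyses of feed-forward networks [10] and rings [11] divide by a residual rate, and use bursts as inflated by upstream nodes. The bound of [12] requires the traffic of the whole network to fit in its slowest link. Delay composition [13] charges every interfering higher-priority job per shared segment, rather than one burst per flow. Flow aggregation [14] reduces per-hop delay for groups of flows scheduled as one flow. With a common time base, precomputed schedules can do better than (2) [19], [20]. We know of no earlier discipline that guarantees (2) at full load.

We use several known devices. Our per-flow variable is the virtual clock of [18]. Restoring upstream dates is the principle of dampers [15], which read these dates in a header. Our work-conserving variant is a coordinated deadline scheduler [16], [17]; what is new there is the choice of increments and the resulting bound.

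Section II gives the model. Section III describes the sending side of a link and Section IV the receiving side. Section V contains the end-to-end bounds and Section VI the lower bounds. The short arguments that lead to Theorem 4 are in the main text, and the other proofs are in the appendix.

## II. Notation and Pre-Requisites

We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$. "Increasing" is meant in the wide sense. Sequences are compared term by term, and $V+c$ is obtained by adding $c$ to every term of $V$.

### A. Packet Sequences and Leaky Buckets

As in [1], a packet sequence is a triple $(V,L,F)$, finite or infinite. Here $V$ is an increasing sequence of real dates, $L_n$ is the length of packet $n$ (a positive integer) and $F_n$ is its flow. We omit $L$ and $F$ when they are clear.

There are finitely many flows. Flow $f$ has a rate $r_f>0$ and an integer burst $b_f$, which is at least its maximum packet length. We say that $V$ is *regular* if, whenever $m\le n$ and $F_m=F_n=f$,

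$$\sum_{m\le j\le n,\;F_j=f}L_j\le b_f+r_f(V_n-V_m).\tag{3}$$

For any packet sequence, let

$$\theta_n^f(V)=\max_{m<n,\;F_m=f}\Big\{V_m+\frac1{r_f}\sum_{m\le j<n,\;F_j=f}L_j\Big\},\tag{4}$$

with $\max\emptyset=-\infty$. This is the date at which a bucket that drains at rate $r_f$, fed with the packets of $f$ that precede packet $n$, becomes empty. It satisfies

$$\theta_{n+1}^f=\begin{cases}(\theta_n^f\vee V_n)+L_n/r_f&\text{if }F_n=f,\\ \theta_n^f&\text{otherwise.}\end{cases}\tag{5}$$

The *level* of this bucket just before packet $n$ is $q_n^f(V)=r_f(\theta_n^f(V)-V_n)^+$. Levels do not change when a constant is added to $V$. If $V$ is regular, (3) and (4) give, for all $n$ and $f$,

$$q_n^f(V)+L_n\mathbf 1_{\{F_n=f\}}\le b_f.\tag{6}$$

### B. Minimal Interleaved Regulator

We use one external result, namely [1, Theorem 4] for leaky-bucket constraints. Given an increasing sequence $Y$, define $U_1=Y_1$ and, with $f=F_n$,

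$$U_n=Y_n\vee U_{n-1}\vee\Big(\theta_n^f(U)+\frac{L_n-b_f}{r_f}\Big).\tag{7}$$

Then $U$ is the smallest increasing regular sequence such that $U\ge Y$.

### C. Network Model

The network is a finite directed graph. Every flow follows a fixed path of distinct links, and the paths may create cyclic dependencies. Packets are emitted at the origin of their first link, at dates that satisfy (3). Nodes store and forward, and no packet is lost. The delay of a packet runs from its emission to its complete reception at the end of its path. All clocks run at the rate of true time, with arbitrary offsets.

Link $e$ has rate $C_e$ and carries a set $\mathcal F_e$ of flows, with maximum packet length $\Lambda_e$. Let

$$B_e=\sum_{f\in\mathcal F_e}b_f,\qquad u_e=\frac1{C_e}\sum_{f\in\mathcal F_e}r_f.$$

A sequence $S$ is *$C$-spaced* if $S_{n+1}\ge S_n+L_n/C$ for all $n$. A link is any FIFO system with the following property. If packets are sent at $C_e$-spaced dates $S_n$, they are completely received at dates $R_n$ such that

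$$d_e-J_e\le R_n-S_n-L_n/C_e\le d_e,\tag{8}$$

where $0\le J_e\le d_e$. The *jitter* $J_e$ accounts, for example, for variable processing times, or for blocking by one frame of a lower class.

**Throughout, we assume that $u_e\le1$ on every link, and that $u_e<1$ if $J_e>0$.**

A *turn* is a pair $(e,e')$ such that some flow uses $e'$ immediately after $e$. We denote by $\mathcal F_{ee'}$ the set of these flows, by $B_{ee'}$ the sum of their bursts and by $\Lambda_{ee'}$ their maximum packet length.

## III. Pacing by Bucket Levels

In this section and the next we consider one link and drop the index $e$. Let $w_f=r_f/C$, so that $\sum_fw_f=u\le1$.

### A. Definition of the Pacing Map

**Definition 1.** For a packet sequence $V$ and a real number $v$, let

$$\Phi_n^V(v)=v+\sum_fw_f\big(\theta_n^f(V)-v\big)^+=(1-u)v+\sum_fw_f\big(\theta_n^f(V)\vee v\big).\tag{9}$$

The *pacing map* $P_C$ is defined by

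$$P_C(V)_n=\Phi_n^V(V_n)=V_n+\frac1C\sum_fq_n^f(V).\tag{10}$$

The function $\Phi_n^V$ depends only on packets $1,\dots,n-1$. It is continuous and increasing, and $\Phi_n^V(v)\ge v$. Flows that have no packet in the sequence do not affect it.

**Lemma 1.**

1. $P_C(V+c)=P_C(V)+c$, and $V\le V'$ implies $P_C(V)\le P_C(V')$.
2. $\Phi_{n+1}^V(V_n)=P_C(V)_n+L_n/C$, and $P_C(V)$ is $C$-spaced.
3. If $V$ is regular, then $P_C(V)_n+L_n/C\le V_n+B/C$.

Thus $P_C(V)$ is a feasible schedule for the link, with the same delay bound $B/C$ as a FIFO server fed with $V$.

### B. Paced Multiplexer

Consider an output port with several inputs, which carry disjoint sets of flows. Every packet has an arrival date and a stamp. Both are increasing along each input, and a stamp may be earlier or later than the arrival date.

**Definition 2.** An input with arrival dates $A$ and stamps $V$ is *timely* for rate $C$ if $V$ is regular and $A\le P_C(V)$.

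Here $P_C(V)$ is computed from the packets of this input only. For example, regular sources whose packets are stamped with their emission dates form a timely input.

Order the packets by stamp, then by input number, then by position in their input; we call this the *stamp order*. The *paced multiplexer* works as follows.

- It has one FIFO queue per input. A packet that arrives at time $t$ is present at $t$.
- It keeps one variable $\theta^f$ per flow, updated by (5) with the stamp of each packet sent. These variables define a function $\Phi$ by (9).
- Among the packets at the heads of the queues, it considers the first in stamp order, with stamp $v$, say. It sends this packet as soon as the current time is at least $\Phi(v)$ and $C$-spacing is respected.

The multiplexer does not know whether a packet with a smaller stamp is still on its way. The next result shows that it does not need to.

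**Theorem 1.** Assume that all inputs are timely for rate $C$ and that $u\le1$. Let $V$ be the sequence of all their stamps, in stamp order. Then $V$ is regular, and the paced multiplexer sends all packets, in this order, exactly at the dates $P_C(V)$.

## IV. Interleaved Regulator in Virtual Time

### A. Definition

The receiver observes the dates $R_n$, the lengths and the flow numbers, but not the stamps. It sets $X_n=R_n-L_n/C$ and inverts the pacing map:

$$Y_1=X_1,\qquad Y_n=\min\{v\ge Y_{n-1}:\Phi_n^Y(v)\ge X_n\}.\tag{11}$$

The minimum exists because $\Phi_n^Y$ is continuous and $\Phi_n^Y(v)\ge v$. The receiver then computes $U$ from $Y$ by (7).

We call the map $R\mapsto U$ the *virtual-time interleaved regulator*. It holds no packet, and $U_n$ is known as soon as packet $n$ is received. It needs to know neither $d$ nor $J$.

### B. Stability of the Inverse of the Pacing Map

With jitter, an error in $Y_n$ enters the variables $\theta^f$ and affects later values of $Y$. A direct estimate multiplies past errors by $u/(1-u)$, which is useless for $u\ge1/2$. Nonetheless, errors do not accumulate at any load below one.

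**Theorem 2.** Assume $u<1$. For any two packet sequences $(V,L,F)$ and $(V',L,F)$,

$$\sup_n|V'_n-V_n|\le\Big(\frac{1+u}{1-u}\Big)^2\sup_n|P_C(V')_n-P_C(V)_n|.$$

The constant does not depend on the number of flows, on their individual rates or on the packet lengths. A related Lipschitz property is known for the reflection map of generalized processor sharing [21]; our proof does not use it.

### C. Effect on Worst-Case Delay

Let $\bar d=d$ if $J=0$, and otherwise

$$\bar d=d+\frac{2u}{(1-u)^2}\,J.\tag{12}$$

**Theorem 3.** Let $U$ be the output of the virtual-time interleaved regulator.

1. Whatever the reception dates, $U$ is regular and $R_n\le P_C(U)_n+L_n/C$.
2. Assume that the packets are sent at the dates $P_C(V)$, with $V$ regular, on a link that satisfies (8), and that $u<1$ or $J=0$. Then $U\le V+\bar d$.

*Proof.* 1) By Section II-B, $U$ is regular and $U\ge Y$. By (11) and Lemma 1, $X\le P_C(Y)\le P_C(U)$.

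2) The sequence $V+\bar d$ is increasing and regular. By the minimality of $U$, it is enough to show that $Y\le V+\bar d$.

Assume first that $J=0$, and let $W=V+d$, so that $X=P_C(W)$. We show by induction that $Y_n\le W_n$ and $\theta_{n+1}^f(Y)=\theta_{n+1}^f(W)$ for all $f$. This holds for $n=1$, since $Y_1=X_1=W_1$. If it holds for $n-1$, then $\Phi_n^Y=\Phi_n^W$ and $W_n$ belongs to the set in (11). Hence $Y_n\le W_n$, while $\Phi_n^W(Y_n)\ge X_n=\Phi_n^W(W_n)$. Every term on the right of (9) is increasing in $v$, so $\theta_n^f\vee Y_n=\theta_n^f\vee W_n$ for every $f$. Equation (5) completes the induction.

Assume now that $J>0$, so that $u<1$, and let $S=P_C(V)$. By (11), continuity and item 2 of Lemma 1,

$$P_C(Y)_1=X_1,\qquad P_C(Y)_n=X_n\vee\big(P_C(Y)_{n-1}+L_{n-1}/C\big).$$

Since $S$ is $C$-spaced and $S+d-J\le X\le S+d$, induction gives

$$S+d-J\le P_C(Y)\le S+d.$$

Thus $P_C(Y)$ is within $J/2$ of $P_C(V+d-J/2)$. By Theorem 2,

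$$Y\le V+d-\frac J2+\Big(\frac{1+u}{1-u}\Big)^2\frac J2=V+\bar d.\qquad\diamond$$

## V. Application to Networks of Arbitrary Topology

### A. From One Link to the Next

With every turn we associate the constant

$$\delta_{ee'}=\frac{B_e}{C_e}-\frac{B_{ee'}-\Lambda_{ee'}}{C_e\vee C_{e'}}.\tag{13}$$

For equal rates, this is the transmission time of one packet and of the bursts of the flows of $e$ that do *not* take the turn.

**Lemma 2.** Let $U$ be a regular sequence of packets of $\mathcal F_e$, and let $F_n\in\mathcal F_{ee'}$. Then

$$P_{C_e}(U)_n+\frac{L_n}{C_e}\le U_n+\delta_{ee'}+\frac1{C_{e'}}\sum_{g\in\mathcal F_{ee'}}q_n^g(U).\tag{14}$$

*Proof.* Let $x$ be the sum in (14) and $s=B_{ee'}-L_n-x$. By (6), $s\ge0$, and the levels of the other flows of $e$ add up to at most $B_e-B_{ee'}$. Therefore

$$P_{C_e}(U)_n+\frac{L_n}{C_e}-U_n\le\frac{B_e-s}{C_e}\le\frac{B_e}{C_e}-\frac{B_{ee'}-L_n-x}{C_e\vee C_{e'}}\le\delta_{ee'}+\frac x{C_{e'}}.\qquad\diamond$$

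### B. End-to-End Delay Bound

A *paced network* is equipped as follows.

- Every link has a paced multiplexer at its origin, with one input per turn that leads to the link and one input for the local sources.
- Every link has a virtual-time interleaved regulator at its end.
- A packet from a local source is stamped with its emission date. A packet that takes the turn $(e,e')$ is queued for $e'$ upon reception, with stamp $U_n+\delta_{ee'}$.

Stamps never leave a node, and all operations commute with a change of the node's time origin. Clock offsets therefore have no effect, and we can reason in true time.

**Theorem 4.** Consider a paced network that satisfies the assumptions of Section II-C. The delay of every packet of a flow $f$ with path $e_1,\dots,e_h$ is at most

$$D_f=\sum_{i=1}^h\Big(\frac{B_{e_i}}{C_{e_i}}+\bar d_{e_i}\Big)-\sum_{i=1}^{h-1}\frac{B_{e_ie_{i+1}}-\Lambda_{e_ie_{i+1}}}{C_{e_i}\vee C_{e_{i+1}}}.\tag{15}$$

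*Proof.* The rules are causal, sending dates are spaced, and a packet spends at least $1/C_e$ on link $e$. The trajectory of the network is therefore well defined.

We first show that every input of every multiplexer is timely. This is clear for local sources. For a turn $(e,e')$, the stamps are obtained by restricting $U$ to $\mathcal F_{ee'}$ and adding $\delta_{ee'}$. These operations preserve regularity and the levels of the flows of $\mathcal F_{ee'}$. The right side of (14) is thus the value of $P_{C_{e'}}$ for this packet on this input. Item 1 of Theorem 3 and Lemma 2 show that the input is timely. This step assumes nothing about upstream nodes, so cyclic dependencies cause no circularity.

By Theorem 1, every link $e$ sends all packets that reach it, at the dates $P_{C_e}(V^e)$, where $V^e$ is the regular sequence of their stamps. By item 2 of Theorem 3, the stamp of a packet grows by at most $\bar d_e+\delta_{ee'}$ at the turn $(e,e')$. By item 3 of Lemma 1 and (8), the packet is received at the end of $e_h$ at most $B_{e_h}/C_{e_h}+d_{e_h}$ after its last stamp. Its first stamp is its emission date. Adding these terms and using (13) gives (15). $\diamond$

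Without jitter, (15) is the bound (1) minus a nonnegative term for every turn. To interpret it, define an *encounter* of $f$ with $g$ as a maximal run $e_i,\dots,e_j$ of the path of $f$ that $g$ also traverses consecutively. The whole path is one encounter of $f$ with itself.

**Corollary 1.** Assume in addition that, along every encounter of $f$, the link rates first decrease and then increase, in the wide sense (either phase may be empty). Then

$$D_f=\sum_{\text{encounters }(g;\,e_i,\dots,e_j)}\frac{b_g}{\min_{i\le k\le j}C_{e_k}}+\sum_{i=1}^{h-1}\frac{\Lambda_{e_ie_{i+1}}}{C_{e_i}\vee C_{e_{i+1}}}+\sum_{i=1}^h\bar d_{e_i}.$$

In particular, (2) holds if all rates are equal and there is no jitter.

*Proof.* An encounter contributes to (15) the burst $b_g$ multiplied by

$$\sum_{k=i}^j\frac1{C_{e_k}}-\sum_{k=i}^{j-1}\frac1{C_{e_k}\vee C_{e_{k+1}}}.$$

Fix a slowest link of the encounter. Each turn before it cancels the term of the first link of the turn, and each turn after it cancels the term of the second. Only the slowest link remains. $\diamond$

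For example, take a one-way ring of $N\ge3$ equal links with zero latency. Every node sends one flow over $N-1$ links, with a burst of one packet of length $\Lambda$. Every link carries $N-1$ flows and every turn $N-2$. In units of $\Lambda/C$, (1) equals $(N-1)^2$, and (15) equals

$$(N-1)^2-(N-2)(N-3)=3N-5,$$

at any load up to 1. For $N=32$, these values are 961 and 91.

### C. Implementation Cost

A node stores three variables per flow, namely $\theta^f(Y)$, $\theta^f(U)$ and the $\theta^f$ of the multiplexer. Its configuration depends only on its own links and flows.

The function $\Phi$ is piecewise linear, with one break point per flow. With a balanced search tree that stores partial sums, it can be updated, evaluated and inverted in a number of arithmetic operations logarithmic in the number of flows. The ordinary leaky-bucket interleaved regulator needs only a constant number.

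A paced network is not work-conserving, and it is not designed for low average delay. If there is no jitter and all loads are below 1, Theorem 2 shows that stamps are recovered exactly. Every packet of $f$ then has a delay within $B_{e_h}/C_{e_h}$ of $D_f$.

### D. A Work-Conserving Variant Without Per-Flow State

If packets can carry a time stamp and ports can sort, pacing is needed only in the proof. Assume that $J_e=0$ for all $e$, and consider the following discipline.

- The first stamp of a packet is its emission date. At the turn $(e,e')$ the stamp is increased by $\delta_{ee'}+d_e+\Lambda_e/C_e$.
- Every port is work-conserving and non-preemptive. It sends the waiting packet with the smallest stamp. Ties are broken by a network-wide flow number, then by position in the flow.

The header can hold the difference between the sending date and the stamp, so no common time origin is required. A node stores one constant per turn and nothing per flow.

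**Theorem 5.** Under the assumptions of Section II-C with $J_e=0$ for all $e$, this discipline guarantees to flow $f$ a delay of at most $D_f+\sum_{i=1}^h\Lambda_{e_i}/C_{e_i}$.

## VI. Comparison With Other Disciplines

### A. Plain FIFO at Vanishing Load

Assume equal link rates, no jitter, and a maximum packet length $\Lambda$ common to all flows. Assume also that every flow that meets $f$ does so once, and has its source where the encounter begins. Then the worst-case delay of $f$ under plain FIFO is *at least* (2), however small the flow rates are.

To see this, let $f$ emit one full burst, ending with a packet $p$ of length $\Lambda$. Let every flow that meets $f$ emit one full burst immediately before $p$ is queued at the first link of the encounter. On each link, $p$ waits for the bursts emitted there and is then transmitted. These times and the latencies add up to (2).

On such paths, a fully loaded paced network thus has a worst-case delay no larger than that of an almost empty FIFO network.

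### B. A Lower Bound for Asynchronous Disciplines

Call a discipline *asynchronous* if every node runs a deterministic program whose run-time inputs are its own clock, its local sources and what it receives on its incoming links. The programs may depend on the whole topology and on all routes and contracts. They may use any queues, state and headers. The worst case is taken over source behaviours and clock offsets. The networks below have one-way links and no directed cycle, so there is no feedback.

**Theorem 6.** For all integers $N\ge2$ and $k,m\ge1$, there is a network with unit packets, unit bursts, unit-rate links and zero latencies that has the following properties, for any flow rates in $(0,1/N]$.

1. Every link carries at most $N$ flows. Every flow has $h=k(m+1)$ hops and $I=k(N-1)$ encounters with other flows, so that $D_f=h+I$.
2. Under every asynchronous discipline, some flow has a worst-case delay of at least $h+I/2$.

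A guarantee in terms of encounters therefore cannot be improved by more than a factor of two in its queuing term, even with per-flow queues. The theorem concerns this family of networks; it does not say that (2) is near-optimal on every network. It is in the spirit of the lower bound for nonpredictive strategies in [19], but here the nodes may know all routes in advance.

## VII. Conclusion

The additive bound of networks with interleaved regulators is not imposed by FIFO queuing, by cyclic dependencies or by high load. For leaky-bucket flows, regulation in virtual time and pacing by bucket levels charge a burst once per encounter, provided that the encounter has a single bottleneck. Below full load, the cost of jitter does not depend on the number of flows.

We have not treated packet loss or clock drift, and other traffic classes appear only through the link model. It also remains open whether the factor $(1-u)^{-2}$ in (12) can be reduced, and whether an encounter with several bottlenecks can be charged at the slowest one only.

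## Appendix

### A. Proof of Lemma 1

1) By (4), $\theta_n^f$ is increasing in $V$ and commutes with the addition of a constant. The coefficients on the right of (9) are nonnegative and add up to 1. Both claims follow.

2) By (5), $\theta_{n+1}^f\vee V_n$ exceeds $\theta_n^f\vee V_n$ by $L_n/r_f$ if $f=F_n$, and equals it otherwise. Since $w_f/r_f=1/C$, this gives the identity. Then

$$P_C(V)_{n+1}=\Phi_{n+1}^V(V_{n+1})\ge\Phi_{n+1}^V(V_n)=P_C(V)_n+L_n/C.$$

3) Add (6) over all flows and use (10). $\diamond$

### B. Proof of Theorem 1

By (3), only finitely many packets have a stamp below any given bound, so the stamp order does define a sequence $V$. It is regular, because every flow uses a single input and the order of each input is preserved. Let $S=P_C(V)$.

Consider packet $n$. The flows of its input have the same levels before this packet in $V$ as in the input alone. The levels of the other flows are nonnegative. Since the input is timely, packet $n$ arrives no later than $S_n$.

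Assume by induction that the first $n-1$ packets sent are packets $1,\dots,n-1$, at the dates $S_1,\dots,S_{n-1}$. The function of the multiplexer is then $\Phi_n^V$. Every remaining packet has a stamp $v\ge V_n$, hence $\Phi_n^V(v)\ge S_n$, so none is sent before $S_n$. At time $S_n$, packet $n$ is present, is at the head of its queue and is first in stamp order. Spacing is respected by Lemma 1. It is therefore sent at $S_n$. $\diamond$

### C. Proof of Theorem 2

Let $\eta_n=V'_n-V_n$, $\xi_n=P_C(V')_n-P_C(V)_n$ and $\varepsilon=\sup_n|\xi_n|$. We may assume that $\varepsilon$ is finite.

*Step 1: dynamics of the errors.* Let $z_n^f(V)=\theta_n^f(V)\vee V_n$. By (5), and because $V$ is increasing, $z_1^f=V_1$ and

$$z_n^f=\Big(z_{n-1}^f+\frac{L_{n-1}}{r_f}\mathbf 1_{\{F_{n-1}=f\}}\Big)\vee V_n.$$

Let $x_n^f=z_n^f(V')-z_n^f(V)$. For real numbers, $(a'\vee b')-(a\vee b)$ lies between $a'-a$ and $b'-b$. Together with (9), this gives:

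- (a) $x_1^f=\eta_1$, and for $n\ge2$, $x_n^f$ lies between $x_{n-1}^f$ and $\eta_n$;
- (b) $(1-u)\eta_n+\sum_fw_fx_n^f=\xi_n$, with $|\xi_n|\le\varepsilon$.

Only (a) and (b) are used below. Fix an index $K$ and let $M=\max_{n\le K}|\eta_n|$; we may assume that $M>0$. Keep the first $K$ terms of $(x,\eta,\xi)$ and append their negatives, in the same order. The new sequence still satisfies (a) and (b), because $x_{K+1}^f=\eta_{K+1}$. From now on $1\le n\le2K$, so that $\max_n\eta_n=M$ and $\min_n\eta_n=-M$.

*Step 2: excess above and below a threshold.* For real $c$, define

$$\alpha_n(c)=\sum_fw_f(x_n^f-c)^+,\qquad\beta_n(c)=\sum_fw_f(c-x_n^f)^+,$$

and let $\alpha=\max_n\alpha_n$ and $\beta=\max_n\beta_n$. Every $\alpha_n$ is convex, nonincreasing and $u$-Lipschitz, hence so is $\alpha$. By (b),

$$\alpha_n(c)-\beta_n(c)=\xi_n-c-(1-u)(\eta_n-c).\tag{16}$$

We claim that for every $c\le M$ there is an index $n$ such that

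$$\alpha_n(c)=\alpha(c)\quad\text{and}\quad\eta_n\ge c.\tag{17}$$

If $\alpha(c)=0$, take $n$ with $\eta_n=M$. Otherwise take the first $n$ with $\alpha_n(c)=\alpha(c)$. If we had $\eta_n<c$, then (a) would give $\alpha_n(c)=0$ when $n=1$, and $\alpha_n(c)\le\alpha_{n-1}(c)$ when $n\ge2$. Both are impossible, which proves the claim.

Symmetrically, for every $c\ge-M$ there is an index $n$ with $\beta_n(c)=\beta(c)$ and $\eta_n\le c$. Applying (16) to this index gives

$$\beta(c)\le\alpha(c)+c+\varepsilon\qquad\text{for all }c\ge-M.\tag{18}$$

*Step 3: a lower bound on the curvature of $\alpha$.* Let $s>0$ and $-M+s\le c\le M$. Choose $n$ as in (17). By (16) and (18) at the point $c-s$,

$$\begin{aligned}\alpha_n(c-s)&=\beta_n(c-s)+\xi_n-(c-s)-(1-u)(\eta_n-c+s)\\&\le\alpha(c-s)+2\varepsilon-(1-u)s.\end{aligned}$$

By convexity, $2\alpha(c)=2\alpha_n(c)\le\alpha_n(c-s)+\alpha_n(c+s)$. Therefore

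$$\alpha(c+s)-2\alpha(c)+\alpha(c-s)\ge(1-u)s-2\varepsilon.\tag{19}$$

*Step 4: summation.* Let $k\ge1$ be an integer and $s=2M/k$. Add (19) over $c=-M+is$, for $i=1,\dots,k$. The left side telescopes to

$$[\alpha(M+s)-\alpha(M)]+[\alpha(-M)-\alpha(-M+s)]\le us.$$

Thus $k\big((1-u)s-2\varepsilon\big)\le us$, that is,

$$M\big((1-u)k-u\big)\le k^2\varepsilon.\tag{20}$$

Let $\sigma=(1+u)/(1-u)$ and take $k=\lfloor\sigma\rfloor\ge1$. Then $k>\sigma-1=2u/(1-u)\ge u\sigma$, so $(k-\sigma)(k-u\sigma)\le0$. Since $(1+u)\sigma=(1-u)\sigma^2$, this reads

$$k^2\le\sigma^2\big((1-u)k-u\big).$$

With (20), we obtain $M\le\sigma^2\varepsilon$. As $K$ is arbitrary, the theorem follows. $\diamond$

### D. Proof of Theorem 5

The stamp of a packet on a link is its emission date plus a constant that depends only on the flow and the link. Let $V^e$ be the sequence of the stamps of all packets whose path contains $e$, sorted in the priority order of the port. It is regular. Let $S^e=P_{C_e}(V^e)$.

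*Step 1: one port.* We drop the index $e$. Assume that every packet $k\le m$ reaches the port by $S_k$. We claim that the transmission of packet $m$ ends by $S_m+(L_m+\Lambda)/C$.

Let $t$ be the end of this transmission. It is finite, since only $m-1$ packets have priority over packet $m$. Let $[t_0,t]$ be the longest interval ending at $t$ during which the port continuously transmits packets of index at most $m$. Let $k$ be the smallest index among them.

Just before $t_0$, the port is either idle or transmitting a packet of index larger than $m$, which started no earlier than $t_0-\Lambda/C$. In both cases, packet $k$ did not arrive before $t_0-\Lambda/C$. Hence $t_0\le S_k+\Lambda/C$. Since $S$ is $C$-spaced,

$$t\le t_0+\frac{L_k+\dots+L_m}C\le S_m+\frac{L_m+\Lambda}C.$$

*Step 2: one turn.* The packets of $\mathcal F_{ee'}$ appear in the same order in $V^e$ and $V^{e'}$, and their stamps differ by a constant. Before each of them, the flows of $\mathcal F_{ee'}$ thus have the same levels in both sequences. Consider such a packet, of length $L$, with index $m$ on $e$ and index $n$ on $e'$. Lemma 2 gives

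$$S_m^e+\frac{L+\Lambda_e}{C_e}+d_e\le S_n^{e'}.\tag{21}$$

*Step 3: the network.* We show that packet $n$ of link $e'$ reaches the port by $S_n^{e'}$, for all $e'$ and $n$. Only finitely many of these dates lie below any bound, so we can use induction on their value.

If $e'$ is the first link of the packet, it arrives at $V_n^{e'}\le S_n^{e'}$. Otherwise, let $e$ and $m$ be as in Step 2. For all $k\le m$ we have $S_k^e\le S_m^e<S_n^{e'}$, so the induction hypothesis allows us to apply Step 1 on link $e$. Inequality (21) completes the induction.

By Step 1 and Lemma 1, a packet of $f$ is received at the end of $e_h$ at most $(B_{e_h}+\Lambda_{e_h})/C_{e_h}+d_{e_h}$ after its last stamp. Adding the increments of the stamp gives the result. $\diamond$

### E. Proof of Theorem 6

*The network.* The flows are the words $x\in\{1,\dots,N\}^k$. There are $k$ stages. At stage $i$, every group of $N$ words that agree outside position $i$ shares a *trunk*, which is a path of $m$ links with nodes of its own. A flow starts at the first node of its trunk of stage 1. After each trunk it takes a private link, which leads to its next trunk or, after stage $k$, to its destination.

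Two distinct flows share at most one trunk. Every flow thus has $h=k(m+1)$ hops and $I=k(N-1)$ encounters with other flows. Corollary 1 gives $D_f=(I+1)+(h-1)$, which proves item 1.

*Independence of the inputs.* The *cone* of a trunk consists of its nodes and of all nodes upstream of them. What is sent from a cone depends only on the emissions and clock offsets inside it. Translating all of these in time translates everything that is sent.

The cone of a trunk of stage $i$ contains only trunks whose flows agree with its own in positions $i+1,\dots,k$. The $N$ flows of a trunk of stage $i\ge2$ differ in position $i$. Their trunks of stage $i-1$ therefore have pairwise disjoint cones.

*The scenarios.* Fix an asynchronous discipline. We may assume that it delivers all packets, since otherwise item 2 holds. For every trunk we construct a scenario on its cone, in which every source emits one packet. Such a scenario conforms to any positive rates.

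For a trunk of stage 1, the $N$ sources emit at time 0. For a trunk of stage $i\ge2$, take the scenarios of the $N$ preceding trunks. Since their cones are disjoint, we can translate them separately so that the $N$ packets of the trunk all reach its first node at time 0. In both cases, fix the offsets of the trunk's own nodes arbitrarily.

Let $y_i(x)$ be the delay of the packet of $x$, from its source to the end of the private link after stage $i$, in the scenario of its trunk of stage $i$. Let $y_0(x)=0$. The $N$ packets of a trunk finish crossing its first link no earlier than times $1,2,\dots,N$, in some order. Each then has $m$ more links to cross. Translations preserve delays, so, summing over the flows of the trunk,

$$\sum_x\big(y_i(x)-y_{i-1}(x)\big)\ge N(m+1)+\frac{N(N-1)}2.$$

The trunks of each stage partition the flows. Summing over all trunks and stages shows that the average of $y_k(x)$ over all flows is at least

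$$k(m+1)+\frac{k(N-1)}2=h+\frac I2.$$

Some flow $x$ reaches this average. The scenario of its last trunk, with all other sources silent, proves item 2. $\diamond$

### F. A Numerical Example

Take unit packets, unit-rate links with zero latency, and four flows with $b_f=1$ and $r_f=1/4$. Link $e$ carries flows 1, 2 and 3. Flows 2 and 3 continue on $e'$, where flow 4 starts. Then $\delta_{ee'}=2$ and $D_3=5$, whereas (1) gives 6.

Let flows 1, 2 and 3 emit at time 0, in this order. On $e$ we have $V=(0,0,0)$, $P_1(V)=(0,1,2)$ and $R=(1,2,3)$. The receiver finds $Y=U=(0,0,0)$, so the packets of flows 2 and 3 both get stamp 2 on $e'$.

Let flow 4 emit at time 2.5. The stamps on $e'$ are $(2,2,2.5)$ and the sending dates are $(2,3,4.25)$. The packet of flow 3 arrives one time unit after its stamp. It is nevertheless on time, because the level of flow 2 accounts for this unit.

If flow 4 emits at time 2 instead and wins the tie, the packet of flow 3 is sent at time 4 and received at time 5. The bound $D_3$ is then attained.
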